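# The Price of Bandit Feedback for Swap Regret on Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly picks a point of $[0,1]$ against adversarial convex Lipschitz losses. It is known that $\tilde O(\sqrt T)$ external regret is achievable from function values alone, and that $\tilde O(\sqrt T)$ swap regret is achievable when each loss is revealed in full. We show that these guarantees cannot be combined: every learner that sees only function values suffers $\Omega(T^{5/8})$ swap regret on some fixed sequence of losses. The rate $T^{2/3}$ suggested by discretization is not the answer either. We prove that some learner achieves $O(T^{2/3-\varepsilon})$ for a constant $\varepsilon>0$, improving the $\tilde O(T^{3/4})$ bound that follows from finite-armed algorithms. One step of the upper bound charges noise against a margin, as Hu and Wu (2024) did for calibration.

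## 1 Introduction

Each morning a producer chooses a quantity $x_t\in[0,1]$, and each evening she learns its cost $\ell_t(x_t)$. The convex cost curve $\ell_t$ changes daily, and she never sees the rest of it. After $T$ days, an auditor who knows the curves groups the days by the quantity chosen and asks how much a different quantity would have saved on each group. The total saving is her *swap regret*. It is the quantity that controls convergence to correlated equilibrium (Foster and Vohra, 1997; Blum and Mansour, 2007).

Two examples show how it behaves. In both, $\ell_t(x)=|x-1/4|$ for the first $T/2$ days and $\ell_t(x)=|x-3/4|$ afterwards.

**Example 1.1.** The producer plays $0.4$ in the first half and $0.6$ in the second. She beats every fixed quantity, so her external regret is negative. Her swap regret is $0.15T$.

**Example 1.2.** The producer always plays $1/2$. She is far from optimal every day, yet her swap regret is zero, because the slopes at $1/2$ in the two halves cancel.

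### 1.1 Swap Regret from Function Values

Bubeck, Dekel, Koren and Peres (2015) showed that function values suffice for $\tilde O(\sqrt T)$ external regret on an interval. Hu, Schneider and Wu (2026), answering a question of Fishelson et al. (2025), obtained $\tilde O(\sqrt T)$ swap regret with full information. So the weaker feedback and the stronger benchmark are each free, up to logarithms. We ask whether they are free together, and show that they are not.

| | Full information | Function values only |
|---|---|---|
| External regret | $\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$ |
| Swap regret, earlier work | $\tilde\Theta(\sqrt T)$ | $\Omega(\sqrt T)$ and $\tilde O(T^{3/4})$ |
| Swap regret, this paper | | $\Omega(T^{5/8})$ and $O(T^{2/3-\varepsilon})$ |

The lower bound (Theorem 3.1) uses an oblivious adversary. The upper bound (Theorem 4.1) holds against adaptive adversaries. It is an existence result proved through the minimax theorem, and its $\varepsilon$ is small. We do not determine the exact exponent, which lies in $[5/8,2/3)$.

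### 1.2 Technical Overview

One step of our upper bound draws on the analysis of Calibration Decision Loss by Hu and Wu (2024). A bucket of $n$ rounds has sampling error about $\sqrt n$. They charge only the part of this error that exceeds the bucket's margin from a decision threshold. The charges decay harmonically with distance, so adding them costs only a logarithm.

**Lower bound.** With function values only, the adversary can hide many thresholds. For $n$ rounds it uses a V-shaped loss with a rounded tip, and adds to the tip a ripple of height about $1/\sqrt n$. The learner cannot detect the ripple, so each play on the tip costs about $1/\sqrt n$. The learner might instead play beside the tip and cancel the slope later, as in Example 1.2. We move the tip in an order that makes this expensive too.

**Upper bound.** With $K$ actions, rounding costs $T/K$ and noise costs $\sqrt{KT}$, which balance at $T^{2/3}$. To do better we cancel rounding errors, using the sign preservation strategy of Dagan et al. (2025). The difficulty is that slopes must be cancelled without being observed.

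We spread plays over a *comb* of equally spaced points, each of which measures slopes for the others. A point $i$ steps from an end of a comb of $m$ points has its error magnified by about $m/i$, and these factors add up harmonically. Distant comparators are ruled out by a margin. The margin step follows Hu and Wu, and the harmonic sum resembles theirs.

### 1.3 Paper Organization

Section 2 defines the problem and states the one nonstandard result that we use. Section 3 proves the lower bound. Section 4 proves the upper bound, with the main attribution lemma in Section 4.2. Appendix A contains the minimax and concentration arguments.

### 1.4 Related Work

#### 1.4.1 Swap Regret with Many Actions

Dagan et al. (2024) and Peng and Rubinstein (2024) give general reductions from swap regret to external regret. Hu and Wu (2024) obtain $\tilde O(\sqrt T)$ swap regret for all decision tasks with a binary state, and Rivkin et al. (2026) treat multi-dimensional states. Fishelson et al. (2025) and Hu, Schneider and Wu (2026) study convex losses with full information. The last is the work closest to ours.

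#### 1.4.2 Bandit Feedback

With $K$ arms, $\tilde O(K\sqrt T)$ swap regret is achievable (Stoltz, 2005; Ito, 2020; Jin et al., 2021). Adding the rounding cost $T/K$ gives the $\tilde O(T^{3/4})$ in the table. Kontogiannis et al. (2026) study combinatorial action sets.

Hiding a small perturbation inside a curved function is a standard device in zeroth-order lower bounds (Jamieson, Nowak and Recht, 2012; Shamir, 2013). Our exploration rule is a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

#### 1.4.3 Sign Preservation

Qiao and Valiant (2021) introduced the sign preservation game. They also introduced the device of stopping once the error is large, which we use. Our order of visits is based on the extremal permutation of Erdős and Szekeres (1935). Dagan et al. (2025) used sign preservation to cancel rounding errors in calibration. The idea of beating $T^{2/3}$ this way is theirs.

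## 2 Preliminaries

### 2.1 Bandit Swap Regret

In round $t=1,\dots,T$, the adversary picks a convex 1-Lipschitz loss $\ell_t:[0,1]\to[0,1]$, which may depend on the learner's algorithm and on $x_1,\dots,x_{t-1}$. The learner picks $x_t\in[0,1]$, possibly at random, and observes only $\ell_t(x_t)$.

**Definition 2.1 (Swap regret).** Let
$$r_t(x)=\max_{y\in[0,1]}\sum_{s\le t:\,x_s=x}\big(\ell_s(x)-\ell_s(y)\big),\qquad \mathrm{SR}=\sum_x r_T(x).$$

Sums over $x$ have finitely many nonzero terms. We write $(a)_+=\max\{a,0\}$ and assume throughout that $T$ exceeds a large constant. We repeatedly use that the slope of a chord of a convex function is nondecreasing in each endpoint.

### 2.2 Sign Preservation with Reuse

A board has $N$ cells in a row, initially empty. In each of at most $N$ moves, a pointer either ends the game or selects an empty cell. The labeler may then erase any $\rightarrow$ to the left of that cell and any $\leftarrow$ to its right. It must then write one of the two signs in the selected cell. Erased cells may be selected again.

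**Theorem 2.2 (Dagan et al., 2025).** There are constants $C_0$ and $\varepsilon_0\in(0,1]$ such that, for every $N$, the labeler has a strategy that leaves at most $C_0N^{1-\varepsilon_0}$ signs on the board when the game ends.

## 3 The Loss from Bandit Feedback

**Theorem 3.1.** For every learner there is a fixed sequence of losses on which $\mathbb E[\mathrm{SR}]=\Omega(T^{5/8})$.

Fix a learner and set
$$M=\lfloor T^{1/8}\rfloor,\quad n=M^6,\quad w=\frac1{2M^2},\quad \kappa=10^{-3},\quad h=\kappa w .$$
If some fixed sequence gives $\mathbb E[\mathrm{SR}]>\kappa hMn/2=\kappa^2M^5/4$, we are done, so assume that none does. Any prefix of a sequence can be continued by constant losses. Hence, writing $\bar r_t=(2/h)r_t$, every distribution over fixed sequences satisfies
$$\mathbb E\sum_x\bar r_t(x)\le\kappa Mn\qquad\text{for every }t. \tag{1}$$

### 3.1 V-Shaped Losses with Hidden Ripples

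Partition $[1/4,3/4)$ into $M^2$ half-open *cells* of width $w$. Group them into $M$ *blocks* of $M$ consecutive cells. Define $\alpha,\lambda>0$ by
$$\alpha\lambda=\frac1{2w},\qquad \frac\alpha\lambda=\frac{\kappa}{20\sqrt n}.$$
Then $\alpha^2=\kappa/(20M)$. For large $T$ we have $\alpha\le\kappa$ and $\lambda\ge1/h$.

Let $J$ be a cell with midpoint $v$. Let $\chi_J$ equal 1 on $J$, vanish at distance at least $h$ from $J$, and be linear in between. Draw independent phases $\vartheta_J$ uniformly from $\{0,\pi/2,\pi,3\pi/2\}$, and put
$$\varphi_J(x)=\operatorname{clip}_{[-1,1]}\Big(\frac{x-v}{w/2+h}\Big)+\alpha\chi_J(x)\cos(\lambda x+\vartheta_J).$$
We call the second term the *ripple*. An *epoch at $J$* consists of $n$ rounds with losses
$$\ell_t(x)=\frac14+\xi_t+\frac12\int_v^x\varphi_J ,$$
where the $\xi_t$ are independent with density $f(u)=8\cos^2(4\pi u)$ on $[-1/8,1/8]$.

**Lemma 3.2.**

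(a) The ripple changes $\ell_t$ by at most $3\alpha/(2\lambda)$ at every point.

(b) The function $\varphi_J$ is nondecreasing, $(3/w)$-Lipschitz and $[-1,1]$-valued, and $\ell_t$ is a valid loss.

(c) Let $x\notin J$, and let $s=+1$ or $-1$ according as $x$ lies right or left of $J$. Then $|\varphi_J(x')-s|\le5\kappa$ whenever $|x'-x|\le h$.

*Proof.* Part (a) follows by integration by parts.

The ripple has derivative at most $\alpha(\lambda+1/h)\le1/w$ in absolute value. On its support, the first term of $\varphi_J$ has slope between $1/w$ and $2/w$. So $\varphi_J$ rises monotonically from $-1$ to $1$ with slope at most $3/w$. Thus $\ell_t$ is convex and 1-Lipschitz, and by (a) it takes values in $[0,1]$.

For (c), use $(w/2-h)/(w/2+h)\ge1-4\kappa$ and $\alpha\le\kappa$. ∎

### 3.2 Forcing Plays into the Current Cell

For $x\in[1/4,3/4)$, define
$$L_t(x)=\frac2h\sum_{s\le t:\,x_s=x}\big(\ell_s(x)-\ell_s(x-h)\big).$$

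**The schedule.** Process the blocks from right to left, and the cells within each block from left to right. On reaching cell $J$ after $t$ rounds, check whether
$$\mathbb E\sum_{x\in J}(L_t(x))_+\le2\kappa n. \tag{2}$$
If (2) holds, run an epoch at $J$. Otherwise abandon the rest of the block. After the last block, use constant losses.

The expectation in (2) is over all randomness, so the schedule is deterministic and the adversary is oblivious.

Let $T'\le M^2n\le T$ be the number of rounds in epochs. Let $N(x)$ count the plays of $x$ in these rounds. Let $N_0(x)$ count the plays of $x$ during the epoch at the cell containing $x$.

**Lemma 3.3.** We have $T'\ge M^2n/2$ and $\mathbb E\sum_xN_0(x)\ge T'/9$.

*Proof.* Suppose a block is abandoned at $J$. All later epochs lie to the left of $J$, so by Lemma 3.2(c), $L_t(x)$ never decreases afterwards for $x\in J$. The cell therefore contributes more than $2\kappa n$ to $\mathbb E\sum_x\bar r_T(x)$. By (1), fewer than $M/2$ blocks are abandoned. This proves the first claim.

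Give each play outside the current cell the sign $s$ of Lemma 3.2(c). Let $\mu_t(x)$ be the sum of the signs at $x$ through round $t$, and let $e(x)=N_0(x)+5\kappa N(x)$. Comparing $x$ with $x\pm h$ gives
$$|\mu_t(x)|\le\bar r_t(x)+e(x),\qquad \mu_t(x)\le L_t(x)+e(x). \tag{3}$$
Outside $[1/4,3/4)$ we need only the first inequality. There all signs agree and the required shift points inward, so it stays in $[0,1]$.

Let $x$ lie in a visited cell. Let $t_1$ and $t_3$ be the times at which its block starts and ends, and let $t_2$ be the time at which its epoch starts. The signs at $x$ are $-$ up to $t_1$, then $+$ up to $t_2$, then $-$ up to $t_3$, and $+$ thereafter. Hence
$$N(x)-N_0(x)\le2|\mu_{t_1}(x)|+2(\mu_{t_2}(x))_++2|\mu_{t_3}(x)|+|\mu_T(x)|.$$
In an unvisited cell the sign changes only at $t_1$, so $N(x)\le2|\mu_{t_1}(x)|+|\mu_T(x)|$. Outside all cells, $N(x)=|\mu_T(x)|$.

Substitute (3), sum over $x$ and take expectations. Apply (1) at the two ends of each block and at time $T$, and apply (2) at each of the $T'/n$ visited cells. This gives
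$$T'\le 8\,\mathbb E\sum_xN_0(x)+35\kappa T'+(4M+1)\kappa Mn+4\kappa T'\le8\,\mathbb E\sum_xN_0(x)+49\kappa T'.$$
The second claim follows. ∎

### 3.3 The Cost of Playing in the Current Cell

Let $\Phi(x)=\sum_{t\le T':\,x_t=x}\varphi_{J_t}(x)$, where $J_t$ is the current cell in round $t$.

**Lemma 3.4.** We have $\mathbb E\sum_{x\in[1/4,3/4)}|\Phi(x)|\ge\alpha T'/20$.

*Proof.* Fix a visited cell $J$ and define
$$Y=\sum_{x\in J}\Big(\min\{|\Phi(x)|,\,2\alpha N_0(x)\}-\frac\alpha2N_0(x)\Big).$$
This is a function of the phases and the actions, with values in an interval of length $2\alpha n$.

Consider a modified experiment in which the ripple of $J$ is removed from the feedback. In it, $\vartheta_J$ is independent of the actions and the other phases. For $x\in J$,
$$\Phi(x)=a(x)+\alpha N_0(x)\cos(\lambda x+\vartheta_J),$$
where $a(x)$ does not involve $\vartheta_J$. Pair opposite phases and use the triangle inequality together with $|\cos|+|\sin|\ge1$. This shows that the minimum in $Y$ averages at least $\alpha N_0(x)/2$ over $\vartheta_J$. So $\mathbb EY\ge0$ in the modified experiment.

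We now compare the two experiments with the phases fixed. Since $\int((\sqrt f)')^2=16\pi^2$, two translates of $f$ at distance at most $d$ have Hellinger affinity at least $1-8\pi^2d^2$. The conditional laws of the feedback differ in only $n$ rounds, by shifts of at most $d=3\alpha/(2\lambda)$.

Integrating out the rounds from last to first, the two transcripts have affinity at least $(1-8\pi^2d^2)^n$. Their total variation distance is therefore at most $4\pi d\sqrt n\le\kappa$. Hence $\mathbb EY\ge-2\kappa\alpha n$ in the real experiment.

Summing over visited cells and using Lemma 3.3 gives the lower bound $\alpha T'/18-2\kappa\alpha T'\ge\alpha T'/20$. ∎

*Proof of Theorem 3.1.* Move each played point $x\in[1/4,3/4)$ by $u=\alpha w/60$ against the sign of $\Phi(x)$. By Lemma 3.2(b), this gains at least
$$\frac12\Big(u|\Phi(x)|-\frac{3u^2}{2w}N(x)\Big).$$
Lemma 3.4 now gives $\mathbb E[\mathrm{SR}]\ge\alpha^2wT'/4800=\Omega(M^5)$. Some realization of the phases and offsets attains this bound. ∎

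## 4 Minimizing Swap Regret from Function Values

**Theorem 4.1.** With $\varepsilon_0$ as in Theorem 2.2, there is a learner that guarantees, against every adaptive adversary,
$$\mathbb E[\mathrm{SR}]=O\big(T^{2/3-\varepsilon_0/414}\log^2T\big).$$

The notation of this section is independent of Section 3. Choose integer powers of two $\rho$ and $\gamma$ with
$$T^{-\varepsilon_0/138}\le\rho<2T^{-\varepsilon_0/138},\qquad \rho\le\gamma^3T<8\rho .$$
Then $\rho/\gamma^2=\Theta(\gamma T)$ and $\gamma\le\gamma^{\varepsilon_0}\le\rho^{46}$. It suffices to prove the bound $O(\gamma T\log^2T)$. The other parameters are as follows.

| Parameter | Value | Role |
|---|---|---|
| $\sigma$ | $\rho^2$ | smallest slope that we cancel |
| $h$ | $\gamma\rho^{-10}$ | spacing within a comb |
| $m$ | $\rho^{-12}$ | number of gaps in a comb |
| $D$ | $mh=\gamma\rho^{-22}$ | width of a cell |
| $B$ | $\lceil TD/\sigma\rceil$ | number of deposits allowed per cell |

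The learner plays in $X=\{0,\gamma,2\gamma,\dots,1\}$. Restricting the comparators $y$ to $X$ changes SR by at most $\gamma T$, so we do that too.

### 4.1 Charging Noise against the Margin

Let the learner keep only one bit of each observation, a Bernoulli variable with mean $\ell_t(x_t)$. By Lemma A.1, we may assume that the adversary is drawn from a known prior. Call a quantity of round $t$ *predictable* if it is determined by the earlier actions and bits.

Let $g_t$ be the conditional expectation of $\ell_t$ given those actions and bits. It is convex and 1-Lipschitz. Let $c_t$ minimize $g_t$ over $X$, and put $\Delta_t(x)=g_t(x)-g_t(c_t)$.

The *probes* of round $t$ are $c_t$ and the points $c_t\pm2^k\gamma$, for $k\ge0$, that lie in $[0,1]$. Each probe $z$ receives probability
$$\nu_t(z)=\min\{\rho,\ \gamma/\Delta_t(z)\},$$
so that $\nu_t(c_t)=\rho$. We set $\nu_t=0$ elsewhere. The total is $O(\rho\log T)\le1/2$.

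We call the remaining probability the *main mass*, and assign it in Section 4.3. Let $\pi_t$ be the resulting law of $x_t$.

**Lemma 4.2.** Fix $y\in X$ and $0<\eta\le\gamma/32$. Let $\omega_t\in[0,1]$ and $u_t\in X$ be predictable, with $\pi_t(u_t)\ge\rho\omega_t$. Put
$$\mathcal E=\frac{44\eta}\rho\sum_t\omega_t+\frac{20\ln T}\eta,\qquad s_t=\frac{\Delta_t(u_t)}{|u_t-c_t|},$$
with $s_t=0$ if $u_t=c_t$. Each of the following holds with probability $1-O(T^{-10})$.

(i) $\big|\sum_t\omega_t(\ell_t(u_t)-g_t(u_t))\big|\le\mathcal E$.

(ii) Suppose $u_t$ lies in the closed interval between $c_t$ and $y$ whenever $\omega_t>0$. Then
$$\sum_t\omega_t(\ell_t(u_t)-\ell_t(y))\le\mathcal E-\frac12\sum_t\omega_ts_t|y-u_t|.$$

(iii) $\sum_t\omega_t(\ell_t(u_t)-\ell_t(y))\le\sum_t\omega_t\Delta_t(u_t)+3\mathcal E$.

*Proof.* We use the concentration bound of Lemma A.2, whose variance terms we write as $V_t$. Part (i) is the case $a_t(f)=\omega_tf(u_t)$.

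For (ii), drop the subscript $t$. We choose a linear functional $a$ with $\omega(f(u)-f(y))\le a(f)$ for every convex $f$. If $y=c$, take $a=0$. If $0<|y-c|\le4|u-c|$, take
$$a(f)=-\omega\,\frac{y-u}{u-c}\,\big(f(u)-f(c)\big).$$
Then $a(g)=-\omega s|y-u|$ and $V\le18\omega/\rho$.

Otherwise, let $z$ be the probe between $c$ and $y$ that is nearest to $y$, so that $\tau=(y-c)/(z-c)\in[1,2)$. Take
$$a(f)=\omega\big[f(u)-f(c)-\tau(f(z)-f(c))\big].$$
The point $u$ lies between $c$ and $z$, so convexity gives $\tau\Delta(z)\ge s|y-c|\ge4\Delta(u)$. Hence
$$a(g)\le-\frac12\omega s|y-u|-\frac14\omega\Delta(z),\qquad V\le\frac{22\omega}\rho+\frac{4\omega\Delta(z)}\gamma .$$

In all cases, each coefficient of $a$ is at most $3/\gamma$ times the probability of its point, so Lemma A.2 applies. Because $\eta\le\gamma/32$, the margin $\omega\Delta(z)/4$ pays for the second part of $2\eta V$. This proves (ii).

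For (iii), apply (i) at $u_t$ and at $c_t$, and apply (ii) with $c_t$ in place of $u_t$. ∎

We apply the lemma $O(T^2)$ times. Since $\mathrm{SR}\le T$, the failure event contributes $o(1)$ to the expectation. From now on we work on the event that every application succeeds.

### 4.2 Attributing Swap Regret to the Teeth of a Comb

Divide $[0,1]$ into cells of width $D$. Round $t$ is *steep at* a cell $I$ if $c_t\in I$, and $g_t$ has slope at most $-\sigma$ to the left of $I$ and at least $\sigma$ to its right.

Each cell $I=[y_0,y_0+D]$, other than the first two and the last two, owns a *right comb* with teeth
$$z_i=y_0+2D+ih,\qquad i=0,\dots,m.$$
It also owns the mirror-image *left comb*. We describe right combs only, since left combs are symmetric. There are three ways to assign the main mass to a comb.

- **Priming tooth $i$.** In a round steep at $I$, put the main mass on $z_i$.
- **Deposit.** In a round steep at $I$, spread the main mass evenly over all teeth. Set $k_t=0$.
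- **Withdrawal.** In a round steep at a cell to the right of the comb, spread the main mass evenly over $z_{k_t},\dots,z_m$, with $k_t$ defined below.

In a deposit or withdrawal, let $\omega_t$ be the mass on each tooth used. The *balance* of gap $e\in\{1,\dots,m\}$ is the running sum
$$S_e=\sum_{t:\,k_t<e}\omega_t\big(g_t(z_e)-g_t(z_{e-1})\big).$$
Here and below, such sums range over this comb's deposits and withdrawals.

A withdrawal is allowed only if $S_m>0$. Its index $k_t$ is the largest $k$ with $S_k\le0$, or $0$ if there is none. The *load* of the comb is the number of deposits since the last time that $S_m\le0$. Let $d\le B$ be the total number of deposits, and let $W=\sum_t\omega_t$.

**Lemma 4.3.** At all times,
$$-h\le S_e\le \frac hm\cdot\mathrm{load}+D\quad\text{for every }e,\qquad W\le\frac{2d/m+1}\sigma .$$

*Proof.* Deposits increase balances. A withdrawal changes only positive balances, each by at most $h$. So $S_e\ge-h$.

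Next, $S_e\le S_{e+1}+h$ always holds. If both balances change in a round, convexity gives $S_{e+1}$ an increment at least as large as that of $S_e$. If only $S_{e+1}$ changes, then $S_e\le0$ and $S_{e+1}\ge-h$. Thus $S_e\le S_m+mh$, and each deposit adds at most $h/m$ to $S_m$.

Finally, the deposit weights sum to at most $d/m$, and a withdrawal lowers $S_m$ by at least $\sigma h\omega_t$. So the withdrawal weights sum to at most $(d/m+1)/\sigma$. ∎

In particular, $W\le\bar n:=3B/(m\sigma)=\Theta(\gamma T\rho^{-14})$. Let $E$ be the value of $\mathcal E$ at $\eta=\gamma\rho^7$ and total weight $\bar n$. Then
$$1\le E=O\big(\rho^{-7}\gamma^{-1}\log T\big).$$

Before the first deposit, tooth $i$ must be primed exactly
$$p_i=\Big\lceil\frac{72E}{\sigma h(m-i+1)}\Big\rceil$$
times, and it is never primed again. We have $p_i=O(\gamma T\log T)\le\bar n$, so $E$ also bounds the error on priming rounds.

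Let $F_i=\sum_{t:\,k_t\le i}\omega_t\ell_t$. Let $H_i$ be the sum of $\ell_t$ over the priming rounds of tooth $i$, weighted by the main mass. The *regret of the comb* is
$$\sum_{i=0}^m\max_{y\in X}\big[(F_i+H_i)(z_i)-(F_i+H_i)(y)\big].$$

**Lemma 4.4 (Attribution).** With the load evaluated after round $T$, the regret of a comb is
$$O\Big(D\cdot\mathrm{load}+m^2D+hW+\frac{mE\log m}\sigma\Big).$$

*Proof.* Let $S=(h/m)\cdot\mathrm{load}+D$.

**Step 1: comparisons between teeth.** We claim that
$$F_i(z_i)-F_i(z_k)\le3E\qquad(k>i), \tag{4}$$
$$F_i(z_i)-F_i(z_k)\le(i-k)S+3E\qquad(k<i), \tag{5}$$
$$F_i(z_{i+1})-F_i(z_i)\le S+2E\qquad(i<m). \tag{6}$$

Every round in $F_i$ uses all teeth from $z_i$ onward. So in (4) and (6), Lemma 4.2(i) replaces $\ell_t$ by $g_t$ at a cost of $2E$. The left side of (6) then equals $S_{i+1}$.

For (4), each gap $e>i$ satisfies
$$\sum_{t:\,k_t\le i}\omega_t\big(g_t(z_e)-g_t(z_{e-1})\big)\ge S_e\ge-h,$$
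because the terms of $S_e$ that are omitted come from withdrawals and are negative. Sum over the gaps between $z_i$ and $z_k$, and use $mh\le E$.

For (5), put $u_t=z_{\max\{k,k_t\}}$ and split each difference at $u_t$. The identity
$$\sum_{t:\,k_t\le i}\omega_t\big(g_t(z_i)-g_t(u_t)\big)=\sum_{e=k+1}^iS_e$$
and Lemma 4.2(i) bound the first part by $(i-k)S+2E$. The second part, $\sum_t\omega_t(\ell_t(u_t)-\ell_t(z_k))$, involves only withdrawals with $z_k<u_t\le c_t$. It is at most $E$ by Lemma 4.2(ii).

**Step 2: arbitrary comparators.** For $0<i<m$, let $W_i=\sum_{t:\,k_t=i}\omega_t$. Let $W_0=W_m=W$, so that $\sum_iW_i\le3W$. We claim that for every $y\in X$,
$$F_i(z_i)-F_i(y)\le O\Big(mS+hW_i+\frac{mE}{i+1}\Big)+\frac{6E\,(y-z_i)_+}{(m-i+1)h}. \tag{7}$$

*Case $|y-z_i|\le h$.* For $i\in\{0,m\}$, Lipschitzness gives the bound $hW$. For other $i$, convexity bounds the left side by
$$\max\{0,\ F_i(z_{i+1})-F_i(z_i),\ F_i(z_{i-1})-F_i(z_i)\}.$$
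The second entry is bounded by (6). The third is at most $3E+hW_i$, by (4) for $F_{i-1}$ and Lipschitzness on the rounds with $k_t=i$.

*Case $y\in[z_0,z_m]$ and $|y-z_i|>h$.* Let $z_k$ be the tooth between $z_i$ and $y$ that is nearest to $y$. Extrapolating the chord from $z_i$ to $z_k$ out to $y$ multiplies the bound (4) or (5) by at most 2.

*Case $y\ge z_m$.* For $i<m$, convexity and (4) give the bound $3E(y-z_i)/((m-i)h)$. For $i=m$ we have $F_m=F_{m-1}$, since $k_t<m$ always. Extrapolating the last gap gives $3E(y-z_m)/h$.

*Case $y\le z_0$.* Let $j=\max\{i,1\}$ and $\beta=(z_i-y_0)/(jh)\le3m/j$. By (5) or (6),
$$F_i(z_j)-F_i(z_0)\le jS+3E.$$
For every convex $f$ and every $x\le z_0$,
$$f(z_i)-f(x)\le\frac{z_i-x}{jh}\big(f(z_j)-f(z_0)\big). \tag{8}$$
If $y\ge y_0$, this gives the bound $\beta(jS+3E)$.

If $y<y_0$, write $F_i=P+Q$, where $P$ collects the deposits and $Q$ the withdrawals. In a deposit, $c_t\ge y_0$ and $g_t(z_j)\ge g_t(z_0)$. So (8) gives $\Delta_t(z_i)\le\beta(g_t(z_j)-g_t(z_0))$. By Lemma 4.2(iii) and (i),
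$$P(z_i)-P(y)\le\beta\big(P(z_j)-P(z_0)+2E\big)+3E .$$
For the withdrawals, Lemma 4.2(ii) gives $Q(z_i)-Q(y)\le E$. Since $y<y_0<z_i$, convexity then gives $Q(y_0)-Q(y)\le E$. Combining this with (8) at $x=y_0$,
$$Q(z_i)-Q(y)\le\beta\big(Q(z_j)-Q(z_0)\big)+E .$$
The two bounds sum to at most $\beta(jS+5E)+4E$. This proves (7).

**Step 3: the margin from priming.** In a priming round, $\sigma D\le\Delta_t(z_i)\le3D$ and $z_i-c_t\le3D$. The weight of the round is at least $1/2$. By Lemma 4.2(iii), for every $y\in X$,
$$H_i(z_i)-H_i(y)\le3Dp_i+3E .$$
If priming is unfinished, then $F_i=0$ and this suffices. Otherwise, for $y\ge z_i$, Lemma 4.2(ii) gives
$$H_i(z_i)-H_i(y)\le E-\frac{\sigma p_i}{12}(y-z_i),$$
whose negative term cancels the last term of (7).

Thus tooth $i$ contributes
$$O\Big(mS+hW_i+\frac{mE}{i+1}+\frac{mE}{\sigma(m-i+1)}\Big).$$
Summing the two harmonic series completes the proof. ∎

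### 4.3 The Swap Regret Minimization Strategy

It remains to keep the loads small. A cell is *full* once its two combs have received $B$ deposits in total. The four cells without combs are full from the start.

The *anchors* are the multiples of $\gamma/\sigma$ in $[0,1]$, together with all points of $X$ in full cells. All teeth and cell endpoints are anchors. At most $T/B+4$ cells are ever full, so there are $O(\rho^2/\gamma)$ anchors.

A round is *easy* if some anchor $x$ has $\Delta_t(x)\le\gamma$. In any other round, $c_t$ lies strictly between two consecutive multiples of $\gamma/\sigma$, and $\Delta_t$ exceeds $\gamma$ at both. By convexity, such a round is steep at a cell that is not full.

Split the cells into three classes by their index modulo 3. Each class uses its own board from Theorem 2.2, with $N=1/\gamma$ and its cells placed in order. The sign $\rightarrow$ stands for a cell's right comb, and $\leftarrow$ for its left comb.

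A comb *faces* a cell $I$ if it is the right comb of a cell to the left of $I$ in the same class, or the left comb of a cell to the right of $I$ in that class. Such a comb lies between its owner and $I$.

> **Algorithm 1 (assignment of the main mass).** Execute the first rule that applies. In rules 2–4, the round is steep at $I$.
>
> 1. If the round is easy, use an anchor $x$ with $\Delta_t(x)\le\gamma$.
> 2. If a tooth of one of the combs of $I$ still needs priming, prime it.
> 3. If a comb facing $I$ has $S_m>0$, withdraw from it.
> 4. Deposit in a comb of $I$, chosen as follows.
>    - If $I$ carries a sign, use the comb of that sign.
>    - Otherwise, if a comb of $I$ has load below $\lceil\gamma T\rceil$, use it.
>    - Otherwise, select $I$ on its board, let the labeler move, and use the comb of the new sign.

**Lemma 4.5.** The final loads of all combs sum to $O(\gamma T/D)$.

*Proof.* When a cell is selected, rule 3 has not applied, so every comb facing that cell has load zero. A sign is therefore erased only when its comb has load zero. This has two consequences.

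First, a cell receives at least $\gamma T$ deposits before its first selection and between any two of its selections. So each board sees at most $1/\gamma$ moves, and Theorem 2.2 applies.

Second, every comb with load above $\lceil\gamma T\rceil$ has its sign on the board. Each load is at most $B$, so $D$ times the total load is at most
$$2\lceil\gamma T\rceil+3DB\,C_0\gamma^{\varepsilon_0-1}=O\big(\gamma T(1+\rho^{-46}\gamma^{\varepsilon_0})\big)=O(\gamma T).\qquad∎$$

*Proof of Theorem 4.1.* We first replace realized plays by their probabilities. Let $n_x=\sum_t\pi_t(x)$. Apply Freedman's inequality, with a union bound over $x,y\in X$ and dyadic ranges of $n_x$. With probability $1-O(1/T)$, replacing $\mathbb I[x_t=x]$ by $\pi_t(x)$ changes the regret of each $x$ by $O(\sqrt{n_x\log T}+\log T)$.

The points that never become anchors have total mass $O(\rho T\log T)$, and there are $O(\rho^2/\gamma)$ anchors. By Cauchy–Schwarz, the total change is
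$$O\big((\sqrt{\rho T/\gamma}+1/\gamma)\log T\big)=O(\gamma T\log T).$$

Now split $\pi_t$ into probes, easy plays and the separate combs. Allowing each part its own comparators can only increase the regret.

*Probes.* For each $x\in X$, apply Lemma 4.2(iii) with $u_t=x$, $\omega_t=\nu_t(x)/\rho$ and $\eta=\gamma/32$, and multiply by $\rho$. Each round has $O(\log T)$ probes, each with $\nu_t(x)\le\rho$ and $\nu_t(x)\Delta_t(x)\le\gamma$. Summing over $x$ gives
$$O(\gamma T\log T+\rho\gamma^{-2}\log T).$$

*Easy plays.* For each $x$, apply Lemma 4.2(iii) to its easy plays with $\eta=\rho\gamma/32$. Only anchors contribute, so the total is
$$O\Big(\gamma T+\frac{\rho^2}\gamma\cdot\frac{\log T}{\rho\gamma}\Big).$$

*Combs.* There are at most $2/D$ combs and at most $T$ deposits. By Lemmas 4.3–4.5, the total is
$$O\Big(\gamma T+m^2+\frac{hT+1}{m\sigma}+\frac{E\log T}{h\sigma}\Big).$$
Here $m^2\le\gamma T$ and $h/(m\sigma)=\gamma$. Also $E/(h\sigma)=O(\rho\gamma^{-2}\log T)$.

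Every part is $O(\gamma T\log^2T)$. Finally, $\gamma T=O(\rho^{1/3}T^{2/3})=O(T^{2/3-\varepsilon_0/414})$. ∎

## Appendix A: Minimax Reduction and Concentration

Reversing the order of play is standard. See Bubeck et al. (2015), Hart (2022), and Hu and Wu (2024).

**Lemma A.1.** Suppose that, for every finitely supported prior over deterministic adversaries, some learner that plays in $X$ and observes only the Bernoulli bits has $\mathbb E[\mathrm{SR}]\le R$. Then a single learner has $\mathbb E[\mathrm{SR}]\le R$ against every adversary.

*Proof.* There are finitely many deterministic rules from bit histories to $X$, and every randomized learner of this kind is a mixture of them. Each deterministic adversary defines a bounded vector of expected regrets, with one coordinate per rule.

By assumption, every point in the closed convex hull of these vectors has a coordinate that is at most $R$. The minimax theorem gives a mixture of rules with value at most $R$ on the whole hull. The learner draws a rule from this mixture and generates the bits from its observations. ∎

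The next lemma works in the setting of Section 4.1. It shows that $\ell_t$ and $g_t$ agree in aggregate on the points that the learner samples.

**Lemma A.2.** Fix $\eta>0$. Let $a_t(f)=\sum_{z\in X}a_{t,z}f(z)$ be predictable linear functionals with $\eta|a_{t,z}|\le\pi_t(z)$. Let $V_t=\sum_{z:\,\pi_t(z)>0}a_{t,z}^2/\pi_t(z)$. With probability at least $1-4T^{-10}$,
$$\Big|\sum_t\big(a_t(\ell_t)-a_t(g_t)\big)\Big|\le2\eta\sum_tV_t+\frac{20\ln T}\eta .$$

*Proof.* Let $b_t$ be the bit of round $t$, and let $Z_t=a_{t,x_t}b_t/\pi_t(x_t)$. Given the earlier actions and bits, $Z_t$ has mean $a_t(g_t)$. Given the identity of the adversary as well, it has mean $a_t(\ell_t)$. In both filtrations, $|\eta Z_t|\le1$ and the conditional second moment is at most $V_t$.

Let $\bar Z_t$ be the conditional mean in either filtration. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process
$$\exp\Big(\pm\eta\sum_{s\le t}(Z_s-\bar Z_s)-\eta^2\sum_{s\le t}V_s\Big)$$
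is a supermartingale in that filtration. Apply Markov's inequality at level $T^{10}$ for both signs and both filtrations, and then use the triangle inequality. ∎
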